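# A threshold for auxiliary variables in intermodal routing with scheduled services and client depots

Claude

*Autonomous unpublished manuscript*

**Abstract** Ayar and Yaman give two models for an intermodal routing problem with scheduled services: a small one, and a time-space model whose linear relaxation attains the Lagrangian bound. We ask what must be added to the small model to attain this bound for all nonnegative costs. The additions must be linear, independent of the costs, and valid for every feasible route. Let $\nu$ be the number of (seaport, time) events in the timetable of a commodity, and fix $\varepsilon>0$. If the commodity is picked up at its release time, then $\varepsilon\nu$ auxiliary variables and polynomially many inequalities suffice. If it may wait free of charge in the client's depot, a variant proposed in the same paper, there is a sharp threshold. With $(1/2+\varepsilon)\nu$ auxiliary variables, polynomially many inequalities always suffice. With $(1/2-\varepsilon)\nu$, some timetables on three seaports require $2^{\Omega(\nu)}$ inequalities. For depot clients and timetables with $m$ services, polynomial size requires $\Omega(m/\log\log m)$ auxiliary variables in the worst case.

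**Keywords** Intermodal routing · Scheduled services · Extended formulations · Auxiliary variables · Lower bounds

## 1 Introduction

Routing problems with timetables are often modeled on time-space networks. These models give strong bounds but have many variables. An alternative is to keep one variable per service and commodity, and to recover the lost strength with valid inequalities.

Ayar and Yaman [2] compare the two approaches for the *intermodal multicommodity routing problem with scheduled services (IMR-S)*. Here goods travel on trucks and on capacitated maritime services with loading windows, and goods that reach a seaport before loading starts incur a stocking cost. Their time-space model *M2* attains the Lagrangian bound obtained by dualizing the capacities. Their small model *M1* remains weaker after valid inequalities are added, although it is then faster overall in their experiments. They also adapt *M1* to clients whose goods can stay in a depot at no cost until pickup. We call these *depot clients* and the others *ordinary clients*.

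In this paper, we determine how far the small model can be improved. We allow arbitrary linear constraints and arbitrary auxiliary variables, provided that they do not depend on the costs and cut off no feasible route. We require the Lagrangian bound to be attained for all nonnegative costs. For one commodity, let $\kappa$ be the number of auxiliary variables, $R$ the number of inequalities, and $\nu$ the number of distinct (seaport, time) events. Let $m$ be the number of services.

We first give a family of formulations. For every fixed $\varepsilon>0$, they have polynomial size with $\kappa\le\varepsilon\nu$ for an ordinary client and $\kappa\le(1/2+\varepsilon)\nu$ for a depot client (Theorem 1). Our main result is that the constant $1/2$ is optimal. For a depot client and a timetable on three seaports with $\nu=T+2$, we prove
$$\kappa\le(1/2-\varepsilon)T\quad\Longrightarrow\quad R\ge 2^{\lfloor\varepsilon^2T/2\rfloor}$$
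(Theorem 2). Thus the depot option, which adds a single term to one family of constraints in *M1*, can force a strong model of polynomial size to carry about one extra variable for every two events.

That timetable has $\Theta(T^2)$ services. We then construct timetables with few services on which a depot client needs
$$\log_2R\ge c\min\{m,\,2^{cm/\kappa}\},$$
for an absolute constant $c>0$ and any prescribed $1\le\kappa\le cm$ (Theorem 3). For ordinary clients on the same timetables, $\log R=O((m/\kappa)\log m)$ is achievable.

We now review related work. Song and Chen [12] and Moccia et al. [11] represent scheduled services by networks with timed copies of nodes. Boland et al. [3] and Helber et al. [9] refine such networks while solving a given instance, and Yarkony et al. [15] strengthen compact vehicle routing models by refining aggregated flow networks. These methods adapt to the costs, so our lower bounds do not apply to them. Yannakakis [14] relates the size of extended formulations to factorizations of slack matrices, and we use his argument in Sect. 4. Tiwary et al. [13] study extended formulations of scheduling problems. That line of work counts inequalities without limiting the number of variables.

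Apart from [2], the closest study we know is that of Conforti et al. [5], who bound the number of auxiliary variables needed for the convex hull of two polytopes. They use the fact that a polytope with $F$ facets requires $(R+1)^{\kappa+1}\ge F$. The resulting bound on $\log R$ decays like $1/\kappa$. We adapt this argument to ordinary clients, for whom it is tight up to a logarithmic factor. For depot clients we need a different argument, since our bound remains exponential when $\kappa$ is linear in $\nu$. Our sparse timetables combine the long-path construction of Erdős et al. [8] (see also Alwen et al. [1]) with the monotone expanders of Bourgain and Yehudayoff [4].

Section 2 defines the problem and the class of models. Section 3 gives the formulations. Section 4 proves the threshold, and Sect. 5 treats timetables with few services. Section 6 lists open questions.

## 2 Problem definition and strong models

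We are given a set $N$ of seaports and a set $A$ of $m$ services. Service $a$ joins two seaports and has a loading window $[e_a,l_a]$, a travel time $\tau_a>0$, a unit cost and a capacity. It leaves at its cutoff time $l_a$. Stocking at seaport $i$ costs $p_i$ per unit of volume and time.

Fix a commodity with origin $o$, destination $d$, release time $r\ge0$ and duedate $q$. It may go directly by truck, if this meets the duedate. Otherwise it goes by truck to a seaport, uses a sequence of services, and finishes by truck. The truck times to and from seaport $i$ are $\tau_{oi}$ and $\tau_{id}$.

The *arrivals* at seaport $i$ form a set $I_i$. They are the incoming services $a$, with arrival time $l_a+\tau_a$, and the truck from $o$, with arrival time $r+\tau_{oi}$. We write $t_\alpha$ for the time of arrival $\alpha$. The *departures* form a set $O_i$. They are the outgoing services and the truck to $d$, whose cutoff time is $q-\tau_{id}$.

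The *events* at $i$ are the distinct values among the arrival times, the cutoff times and the start times of loading at $i$. Their total number over all seaports is $\nu\le 3m+2|N|$. No stocking is charged before the truck to $d$, so we let its window start at the first event of the seaport.

A transfer from $\alpha\in I_i$ to $\beta\in O_i$ is allowed if $t_\alpha\le l_\beta$. Its stocking time is $(e_\beta-t_\alpha)^+$. For a depot client, the stocking time is zero when $\alpha$ is the truck from $o$. A *trip* is a timely direct shipment or a journey from $o$ to $d$ whose transfers are all allowed. A *route* is a trip that visits no seaport twice. The problem *IMR-S* asks for one route per commodity, respecting the capacities, at minimum total cost.

For our commodity, *M1* has a variable $x_j$ for each service and each truck connection with a seaport, a variable $y$ for the direct shipment, and stocking times $z_i$. After substituting out the arrival time variables of [2] and relaxing integrality, its part of *M1* is

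$$\min\ \sum_j c_jx_j+c_{od}\,y+\sum_{i\in N}p_iz_i \tag{1}$$

subject to $x,y,z\ge0$, to $y=0$ if the direct shipment is late, and to

$$\sum_{i\in N}x_{oi}+y=1,\qquad \sum_{\alpha\in I_i}x_\alpha=\sum_{\beta\in O_i}x_\beta\le1-y\quad\forall i\in N, \tag{2}$$

$$\sum_{\alpha\in I_i}t_\alpha x_\alpha\le\sum_{\beta\in O_i}l_\beta x_\beta\quad\forall i\in N, \tag{3}$$

$$z_i\ge\sum_{a\in O_i\cap A}e_ax_a-\sum_{\alpha\in I_i}t_\alpha x_\alpha-Mx_{oi}\quad\forall i\in N. \tag{4}$$

Here $M=0$ for an ordinary client and $M$ is large for a depot client, as in constraints (15) and (16) of [2].

A *strengthening* is a finite system of linear equations and inequalities in $(x,y,z)$ and auxiliary variables $\xi\in\mathbb R^\kappa$, with the following properties.

1. It contains the constraints above.
2. It may depend on the network and on all times, but not on the costs.
3. The vector $(x,y,z)$ of every route, with its true stocking times, extends to a solution $(x,y,z,\xi)$.

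We let $R$ be its total number of inequalities. Equations are not counted, and the coefficients are arbitrary real numbers.

A strengthening is *strong* if, for all nonnegative costs, the minimum of (1) over its solutions is at least the cost of a cheapest trip.

This is exactly the property needed to match the time-space model. Following [2], let *LD* be the bound obtained by dualizing the capacities and solving the subproblems on time-space networks, that is, by finding cheapest trips. It equals the linear programming bound of *M2*, with the first stocking charge omitted for depot clients. If every commodity has a strong strengthening, dualizing the capacities shows that the combined linear program has value at least *LD*. A strengthening that is not strong falls below *LD* on an instance with one commodity and ample capacities.

## 3 Valid inequalities and an extended formulation

Fix a seaport with events $\theta_1<\dots<\theta_n$ and stocking variable $z$.

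For a depot client we treat the truck from $o$ separately. Its time is $t_o$, its variable is $x_o$, and in this section $\alpha$ ranges over the other arrivals. Split the indices $j$ with $\theta_j\ge t_o$ into pairs of consecutive indices, the last of which may be a singleton. For each pair $P$ introduce a variable $\xi_P$, with

$$\xi_P\ge0,\qquad\sum_P\xi_P=x_o. \tag{5}$$

For an ordinary client there are no pairs, we omit (5), and the truck from $o$ is one of the arrivals $\alpha$.

For $j\le k$ define the linear form
$$H_{jk}=\sum_{\beta:\,[e_\beta,l_\beta]\subseteq[\theta_j,\theta_k]}x_\beta-\sum_{\alpha:\,t_\alpha\in[\theta_j,\theta_k]}x_\alpha-\sum_{P:\,P\cap[j,k]\ne\emptyset}\xi_P .$$
Interval deficits of this kind are classical in preemptive scheduling (Horn [10]). Consider the constraints

$$H_{1k}\le0\qquad k=1,\dots,n, \tag{6}$$

$$z\ge\sum_{j=2}^n(\theta_j-\theta_{j-1})\max\{0,H_{jj},\dots,H_{jn}\}. \tag{7}$$

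**Proposition 1** *Every route satisfies (5)–(7) for a suitable $\xi$.*

*Proof* If the route avoids the seaport, all terms are zero. If it comes from the depot and leaves by $\beta$, set $\xi_P=1$ for the pair containing the index of the event $l_\beta$, and set the other $\xi_P$ to zero. Then $H_{jk}\le0$ for all $j\le k$.

Otherwise the route transfers from some $\alpha$ to some $\beta$, and we set $\xi=0$. We have $H_{jk}\le1$. Since $t_\alpha\le l_\beta$, a positive value requires $t_\alpha<\theta_j\le e_\beta$. This excludes $j=1$ and bounds the right-hand side of (7) by $(e_\beta-t_\alpha)^+$. □

A *transfer plan* assigns nonnegative amounts to the allowed transfers so that the total at each arrival and each departure equals its $x$-value.

**Proposition 2** *If $x\ge0$ satisfies flow conservation at the seaport and (5)–(7) hold, then there is a transfer plan with total stocking time at most $z$.*

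*Proof* Finding a best plan is a transportation problem. Its dual maximizes
$$\sum_\beta v_\beta x_\beta-\sum_\alpha u_\alpha x_\alpha-u_ox_o$$
subject to $v_\beta-u_\alpha\le(e_\beta-t_\alpha)^+$ when $t_\alpha\le l_\beta$, and $v_\beta\le u_o$ when $t_o\le l_\beta$. For an ordinary client, omit everything involving $u_o$. The dual is feasible, so by duality it suffices to show that every dual solution has value at most $z$.

By flow conservation we may add a constant to all dual variables. Hence assume that they lie in $[0,B]$. Let $U_j$ be the minimum of $B$, of the numbers $u_\alpha+\theta_j-t_\alpha$ with $t_\alpha\le\theta_j$, and of $u_o$ if $t_o\le\theta_j$. Then:

- $U_j\ge0$, and $U_j\le U_{j-1}+\theta_j-\theta_{j-1}$ for $j\ge2$;
- $u_\alpha\ge U_j$ if $t_\alpha=\theta_j$, and $u_o\ge U_j$ if $j$ belongs to a pair;
- $v_\beta\le U_j$ if $e_\beta\le\theta_j\le l_\beta$, by the dual constraints.

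For a level $s\in[0,B]$, call the maximal intervals of $\{j:U_j>s\}$ its *runs*. A window whose events all lie in this set belongs to exactly one run. A pair meets at most one run, because different runs are not adjacent. Replace $v_\beta$ by the minimum of $U$ on the window of $\beta$, replace $u_\alpha$ by the value of $U$ at $t_\alpha$, and replace $u_ox_o$ by $\sum_P\xi_P\max_{j\in P}U_j$. The dual value does not decrease, and it becomes
$$\int_0^B\ \sum_{\text{runs }[j,k]\text{ of level }s}H_{jk}\ ds .$$
Runs with $j=1$ contribute at most zero by (6). A run starts at $j\ge2$ only if $U_{j-1}\le s<U_j$, and these levels have measure at most $\theta_j-\theta_{j-1}$. By (7), the integral is at most $z$. □

**Theorem 1** *For every timetable and every integer $g\ge1$, there is a strong strengthening that adds at most $3\nu^{g+1}$ inequalities to M1 and has*
$$\kappa\le\frac{\nu}{g}\ \text{ for an ordinary client},\qquad \kappa\le\frac\nu2+\frac\nu g\ \text{ for a depot client}.$$

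*Proof* At a seaport with $n$ events, divide the terms of (7) into $\lceil(n-1)/g\rceil$ groups of at most $g$ terms. The sum of a group is the maximum of at most $n^g$ linear forms. Introduce a variable for each group, bound it below by these forms, and require the group variables to sum to $z$. If $n=1$, nothing is needed, as (7) reads $z\ge0$.

Add (5) and (6), and use the two equations to eliminate one group variable and one pair variable. At most $n/g$ group variables and $n/2$ pair variables remain, and at most $3n^{g+1}$ inequalities have been added. Summing over the seaports gives the stated sizes. By Proposition 1 we have a strengthening.

Given a solution, take a transfer plan at each seaport as in Proposition 2. Together the plans form a flow of value $1-y$ in the graph whose nodes are the services and truck connections, and whose arcs are the allowed transfers. This graph is acyclic, since cutoff times increase strictly from one service to the next. So the flow decomposes into trips. With the direct shipment, we obtain a convex combination of trips that has the same $x$ and $y$ and has stocking time at most $z_i$ at each seaport. Hence the strengthening is strong. □

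## 4 Lower bounds and the threshold

All our lower bounds use timetables of the following form. Let $T$ be a positive integer, and call $1,\dots,T$ the *instants*. Let $W$ be a set of windows $[s,t]$ with integer ends $1\le s<t\le T$. We identify a window with the set of instants in it. The timetable $G(T,W)$ has seaports 1, 2, 3 and the following services.

- For each instant $t$, a service from 1 to 2 has window $[0,0]$ and arrives at time $t$.
- For each window in $W$, and for each window $[t,t]$, a service from 2 to 3 has this window and arrives at time $T+1$.

The commodity has $r=0$ and $q=T+1$. The truck times are $\tau_{o1}=\tau_{3d}=0$, $\tau_{o2}=\tau_{2d}=\tau_{od}=1$ and $\tau_{o3}=\tau_{1d}=T+1$. Thus
$$\nu=T+2,\qquad m=2T+|W|.$$
The service network is acyclic, so every trip is a route.

We write $(t,b)$ for the route that reaches seaport 2 by sea at instant $t$ and continues on the service with window $b$. We write $(o,b)$ for the route that reaches seaport 2 by truck and continues on that service.

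Each set $Z$ of instants defines costs in $\{0,1\}$. The service arriving at instant $t$ costs 1 exactly when $t\notin Z$. A service from 2 to 3 costs 1 exactly when its window meets $Z$. The trucks from $o$ to 1 and from 3 to $d$ are free. All other trucks cost 1, and all stocking rates are 1.

A route with no transportation cost arrives at an instant of $Z$ and uses a window that avoids $Z$. It therefore waits for at least one time unit. So every route costs at least 1, and the direct shipment costs exactly 1. Let $c_Z(\rho)$ be the cost of route $\rho$ minus 1.

Consider a strong strengthening. For each route $\rho$, fix an extension with auxiliary vector $\xi^\rho$. Let $\sigma_j(\rho)\ge0$ be the slack of the $j$th inequality at this extension. By Farkas' lemma, the objective minus 1 is, modulo the equations, a nonnegative constant plus a nonnegative combination of the slacks. The direct shipment shows that the constant is zero. As in [14], we obtain

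$$c_Z(\rho)=\sum_{j=1}^R\mu^Z_j\,\sigma_j(\rho)\quad\text{for all routes }\rho,\qquad\mu^Z\ge0. \tag{8}$$

In particular, if $\mu_j^Z>0$, then $\sigma_j$ vanishes wherever $c_Z$ does.

We begin with ordinary clients, adapting the counting argument of [5].

**Proposition 3** *Let $T$ be even and $W=\{[2j-1,2j]:1\le j\le T/2\}$. For an ordinary client on $G(T,W)$, every strong strengthening has $R\ge2^{T/(2\kappa+2)}$.*

*Proof* For $S\subseteq\{1,\dots,T/2\}$, let $Z$ contain all instants except the $2j$ with $j\in S$. We restrict attention to the routes
$$\begin{aligned}A_j&=(2j-1,[2j,2j]),& B_j&=(2j,[2j-1,2j]),\\ C_j&=(2j,[2j,2j]),& D_j&=(2j-1,[2j-1,2j]).\end{aligned}$$
The function $c_Z$ is 1 on $A_j$ for $j\notin S$ and on $B_j$ for $j\in S$. It is zero on the others.

In the combination $A_j+B_j-C_j-D_j$, all variables of *M1* cancel except $z_2$, which equals 1. So a slack function that vanishes wherever $c_Z$ does is determined on these routes, linearly, by its coefficients of $z_2$ and $\xi$. Such functions span a space of dimension at most $\kappa+1$.

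By (8) and Carathéodory's theorem, $c_Z$ is a positive combination of at most $\kappa+1$ slack functions on these routes. The union of their supports determines $S$. Hence $R^{\kappa+1}\ge2^{T/2}$. □

From now on the client has a depot. The routes $(o,b)$, and the routes $(t,b)$ with $t\in b$, involve no stocking. On these routes,

$$c_Z(o,b)=\begin{cases}1&\text{if }b\cap Z\ne\emptyset,\\0&\text{otherwise,}\end{cases}\qquad c_Z(t,b)=\begin{cases}1&\text{if }t\notin Z\text{ and }b\cap Z\ne\emptyset,\\0&\text{otherwise.}\end{cases} \tag{9}$$

For $b=[s,t]\in W$, consider the signed combination of six routes

$$(o,[s,s])-(s,[s,s])+(s,b)-(t,b)+(t,[t,t])-(o,[t,t]). \tag{10}$$

The signs sum to zero, and every variable of *M1* cancels. Let $\varphi_b\in\mathbb R^\kappa$ be the same signed combination of the vectors $\xi^\rho$.

We call a nonempty set $Z$ of instants *rigid* if every two consecutive elements $s<t$ of $Z$ satisfy
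$$[s,t]\in W\quad\text{and}\quad\varphi_{[s,t]}\in\operatorname{span}\{\varphi_b:b\in W,\ b\cap Z=\emptyset\}.$$
Each rigid set needs an inequality of its own.

**Proposition 4** *For a depot client on $G(T,W)$, a strong strengthening has at least as many inequalities as there are rigid sets.*

*Proof* Let $Z$ be rigid and let $t_0\in Z$. By (8) and (9), some slack function $\sigma$ is positive at $(o,[t_0,t_0])$ and vanishes wherever $c_Z$ does. Let $\gamma$ be its vector of coefficients of $\xi$. The signed sum of $\sigma$ over the routes in (10) equals $\gamma\cdot\varphi_b$.

If $b$ avoids $Z$, then $c_Z$ vanishes on all six routes, so $\gamma\cdot\varphi_b=0$. By rigidity, $\gamma\cdot\varphi_{[s,t]}=0$ also holds for consecutive elements $s<t$ of $Z$. For such a window, $c_Z$ vanishes on the four middle routes of (10). It follows that
$$\sigma(o,[s,s])=\sigma(o,[t,t]).$$
Therefore $\sigma(o,[t,t])>0$ for all $t\in Z$. For $t\notin Z$ this value is zero by (9). So $\sigma$ determines $Z$, and different rigid sets yield different inequalities. □

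To find rigid sets, we first set aside a region whose windows span a large space. A set $Z$ that stays outside this region has that whole space at its disposal. For a set $U$ of instants, put
$$V(U)=\operatorname{span}\{\varphi_b:b\in W,\ b\subseteq U\}.$$

**Theorem 2** *Let $W$ contain all windows $[s,t]$ with $1\le s<t\le T$, and let $0<\varepsilon\le1/2$. For a depot client on $G(T,W)$, every strong strengthening with $\kappa\le(1/2-\varepsilon)T$ has*
$$R\ge2^{\lfloor\varepsilon^2T/2\rfloor}.$$

*Proof* Let $L=\lceil1/\varepsilon\rceil\ge2$ and $\lambda=(L-1)/(2L)$. Among the sets $U$ that maximize $\dim V(U)-\lambda|U|$, choose one of largest cardinality. Comparison with the empty set gives $|U|\le\kappa/\lambda$. Let $F$ be the set of instants outside $U$. By the choice of $U$, every interval $J$ that meets $F$ satisfies

$$\dim V(U\cup J)-\dim V(U)<\lambda\,|J\cap F|. \tag{11}$$

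If $s<t$ are consecutive elements of $F$, the right-hand side for $J=[s,t]$ is $2\lambda<1$. Hence $\varphi_{[s,t]}\in V(U)$.

Take $\lfloor|F|/(2L)\rfloor$ disjoint batches, each of $2L$ consecutive elements of $F$. For a batch $t_1<\dots<t_{2L}$, consider the nested windows
$$b_j=[t_j,t_{2L+1-j}],\qquad j=1,\dots,L-1.$$
For $J=b_1$ the right-hand side of (11) is $L-1$. So the vectors $\varphi_{b_j}$ are linearly dependent modulo $V(U)$. The smallest index $j$ occurring in a dependence satisfies

$$\varphi_{b_j}\in V(U)+\operatorname{span}\{\varphi_{b_k}:k>j\}. \tag{12}$$

Select one such window in each batch. Its interior contains at least two elements of $F$, and it contains every $b_k$ with $k>j$.

Choose any collection of batches. Obtain $Z$ from $F$ by deleting the interiors of the selected windows of these batches. The set $Z$ avoids $U$. Two consecutive elements of $Z$ are either consecutive in $F$, or they are the ends of a selected window whose interior avoids $Z$. By (12), the set $Z$ is rigid.

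Different collections give different sets, so Proposition 4 yields $\log_2R\ge\lfloor|F|/(2L)\rfloor$. Finally, since $\varepsilon L\ge1$ and $L-1<1/\varepsilon$,
$$\frac{|F|}{2L}\ge\frac T{2L}-\frac\kappa{L-1}\ge\frac{(2\varepsilon L-1)\,T}{2L(L-1)}\ge\frac{\varepsilon T}{2(L-1)}\ge\frac{\varepsilon^2T}2.\qquad\square$$

This timetable has $\nu=T+2$ events and $O(\nu^2)$ services. Theorems 1 and 2 therefore place the worst-case threshold between exponential and polynomial size at $\kappa/\nu=1/2$.

## 5 Timetables with few services

In terms of the number of services, Theorem 2 gives only $2^{\Omega(\sqrt m)}$ inequalities, and it applies only to $O(\sqrt m)$ auxiliary variables. We now improve both quantities by keeping few windows while preserving large nested families of them.

Write $[n]=\{1,\dots,n\}$. A *monotone matching* on $[n]$ is the graph of a strictly increasing partial map from $[n]$ to $[n]$. We use the following result of Bourgain and Yehudayoff [4], in the form stated in [6, Theorem 1].

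> There are constants $D_0$ and $\eta>0$ such that, for infinitely many $n$, there are $D_0$ monotone matchings on $[n]$ under which every $X\subseteq[n]$ with $|X|\le n/2$ has at least $(1+\eta)|X|$ neighbors.

**Proposition 5** *There is a constant $D$ such that, for every $r\ge1$, there are $D$ monotone matchings on $[r]$ whose union contains an edge from $X$ to $Y$ whenever $|X|,|Y|\ge r/4$.*

*Proof* Take the matchings above for some $n\ge r$ and add the identity map. Fix $t$ with $(1+\eta)^t>8$. Under all compositions of $t$ of these maps, a set of size at least $n/16$ has a total image of size greater than $n/2$. Any two such images intersect.

Consider the maps $\psi_2^{-1}\circ\psi_1$, where $\psi_1$ and $\psi_2$ are such compositions. They form $D_1=(D_0+1)^{2t}$ monotone matchings that join any two sets of size at least $n/16$. Two sets of size at least $n/8$ are then joined by at least $n/16$ edges. Otherwise, deleting the ends of these edges would leave two unjoined sets of size greater than $n/16$.

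Divide $[n]$ into $r$ intervals with sizes between $n/(2r)$ and $2n/r$. For each matching, the pairs of intervals that it joins form a chain in the product order, so there are fewer than $2r$ of them. Keep a pair if it carries at least $n/(32D_1r)$ edges of this matching. In total, fewer than $n/16$ edges are lost. Any $r/4$ or more intervals contain at least $n/8$ elements. Hence any two such collections of intervals are joined by a kept pair.

For one matching, an interval occurs on a given side of at most $64D_1$ kept pairs, and these pairs are consecutive in the chain of kept pairs. Grouping the kept pairs by their position modulo $64D_1$ therefore gives monotone matchings on $[r]$. We may take $D=64D_1^2$. □

Let $f,h,\ell$ be positive integers and let $n=2^h$. Divide $T=\ell n(2f+1)$ instants into $\ell$ *segments*, and each segment into $n$ *cells* of $2f+1$ consecutive instants. Number the cells of a segment $0,\dots,n-1$. For $0\le k\le h$, the *block* of level $k$ and index $a$ consists of the cells $a2^k,\dots,(a+1)2^k-1$. Two blocks of the same level and segment are *close* if their indices differ by a number between 1 and 5.

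The set $W$ contains two kinds of windows.

- The *short windows* are all windows $[t,t+1]$ and $[t,t+2]$ that lie in one cell.
- A *link* from cell $i$ to cell $j>i$ runs from the last instant of $i$ to the first instant of $j$. Between any two close blocks we place links according to the $D$ matchings of Proposition 5, numbering the cells of the later block backwards.

Because of the reversal, the links of one matching are strictly nested. This device is familiar from book embeddings of monotone expanders [6, 7]. Each of the levels $0,\dots,h-1$ contributes at most $5Dn$ links per segment, and each cell has $4f-1$ short windows. Therefore

$$m\le\ell\,2^h(9f+5Dh). \tag{13}$$

**Proposition 6** *Let $c_0=1/(3840D)$. For a depot client on this timetable, every strong strengthening with $\kappa\le c_0\ell\,2^h$ has $\log_2R\ge f\,2^{h-1}$.*

*Proof* For a set $U$ of cells, let $V(U)$ refer to the union of these cells, and let $|U|$ count cells. Put $\lambda=1/(48D)$ and choose $U$ to maximize $\dim V(U)-\lambda|U|$. Then $|U|\le\kappa/\lambda\le\ell n/80$, and

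$$\dim V(U\cup J)-\dim V(U)\le\lambda|J| \tag{14}$$

for every set $J$ of cells. Taking a single cell for $J$ shows that $\varphi_b\in V(U)$ for every short window $b$. We work in a segment that contains at most $n/80$ cells of $U$.

Call a link *good* if its vector lies in the span of $V(U)$ and the vectors of the windows of $W$ in its interior. Otherwise call it *bad*. Consider two close blocks of $r$ cells each. They lie in an interval of at most $6r$ cells. The bad links of one matching, listed from the inside outwards, have vectors that are linearly independent modulo $V(U)$. By (14) there are at most $6\lambda r$ of them. So the $D$ matchings contain at most $r/8$ bad links. Deleting their ends and applying Proposition 5, we obtain:

$(*)$ *Any two sets that contain at least $3/8$ of the cells of two close blocks, respectively, are joined by a good link.*

In particular, any two cells at distance at most 5 are joined by a good link.

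We now follow the argument of [8]. Call a block *heavy* if more than $1/8$ of its cells are in $U$. Call a cell *sound* if, at every level, no block whose index is within 2 of that of the cell's own block is heavy. Sound cells are not in $U$.

The maximal heavy blocks are disjoint and contain at most $8\cdot n/80=n/10$ cells in total. An unsound cell lies in the concentric fivefold enlargement of a heavy block, and hence in that of a maximal heavy block. So at least $n/2$ cells are sound.

We claim that any two sound cells $i<j$ are joined by an increasing path of good links whose cells are outside $U$. This is clear if $j-i\le4$. Otherwise put $\delta_k=\lfloor j/2^k\rfloor-\lfloor i/2^k\rfloor$. Then $\delta_h=0$ and $|\delta_k-2\delta_{k+1}|\le1$. Let $k^*$ be the largest level with $\delta_{k^*}\ge5$. It follows that $\delta_{k^*}\le9$ and that $\delta_k\ge5$ for all $k\le k^*$.

For $k\le k^*$, let $B_k$ be the block of level $k$ and index $\lfloor i/2^k\rfloor+2$. We show by induction that at least half of the cells of $B_k$ can be reached from $i$ by paths of the required kind. The only cell of $B_0$ is $i+2$. It is outside $U$ because $i$ is sound, and a good link leads to it.

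For the inductive step, each half of $B_{k+1}$ is a block of level $k$ whose index exceeds that of $B_k$ by 1, 2 or 3. By $(*)$, fewer than $3/8$ of the cells of $B_{k+1}$ lack a good link from the reached part of $B_k$. At most $1/8$ of its cells are in $U$. So at least half are reached.

Symmetrically, $j$ can be reached from at least half of the block of level $k^*$ and index $\lfloor j/2^{k^*}\rfloor-2$. This index exceeds that of $B_{k^*}$ by $\delta_{k^*}-4\in\{1,\dots,5\}$. One more application of $(*)$ proves the claim.

Joining consecutive sound cells gives an increasing path of good links through at least $n/2$ cells outside $U$. Form $Z$ by taking, in each cell of this path, the instants in positions $1,3,\dots,2f+1$ and an arbitrary subset of the other $f$ instants. Two consecutive elements of $Z$ are the ends of a short window or of a link of the path. The set $Z$ avoids the cells of $U$ and the interiors of these links, so it is rigid. There are at least $2^{fn/2}$ such sets, and Proposition 4 applies. □

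**Theorem 3** *There is an absolute constant $c>0$ for which the following hold for a depot client.*

(a) *For each $T=3\cdot2^h$ with $h\ge1$, there is a timetable with three seaports, $T+2$ events and $O(T\log T)$ services on which every strong strengthening with $\kappa\le cT$ has $R\ge2^{T/6}$.*

(b) *For all integers $m$ and $\kappa$ with $1\le\kappa\le cm$, there is a timetable with three seaports and at most $m$ services on which every strong strengthening with at most $\kappa$ auxiliary variables has*
$$\log_2R\ge c\min\{m,\,2^{cm/\kappa}\}.$$

*Proof* Let $C=9+5D$ and $c=c_0/(2C)$. Part (a) follows from (13) and Proposition 6 with $f=\ell=1$.

For (b), let $h$ be the largest integer with $Ch2^h\le m$ and $h\le cm/\kappa$. The assumption $1\le\kappa\le cm$ gives $h\ge1$. Take $f=h$ and $\ell=\lfloor m/(Ch2^h)\rfloor$. By (13) there are at most $m$ services. Moreover,
$$c_0\ell\,2^h\ge\frac{c_0m}{2Ch}=\frac{cm}h\ge\kappa .$$
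Proposition 6 gives $\log_2R\ge h2^{h-1}$.

By the maximality of $h$, either $C(h+1)2^{h+1}>m$ or $h+1>cm/\kappa$. In the first case $h2^{h-1}>m/(8C)\ge cm$. In the second case $h2^{h-1}>2^{cm/\kappa}/4\ge c\,2^{cm/\kappa}$. □

For a depot client, polynomial size thus requires $\Omega(m/\log\log m)$ auxiliary variables in the worst case, while $O(m+|N|)$ suffice by Theorem 1. With $\lfloor cm/\log_2m\rfloor$ auxiliary variables and $m$ large, a depot client can require $2^{cm}$ inequalities. On the same timetable and with the same number of variables, an ordinary client needs only $m^{O(\log m)}$.

## 6 Conclusion

We studied cost-independent strengthenings of the small model of [2] that attain the Lagrangian bound. For ordinary clients, polynomial size is possible with any fixed positive number of auxiliary variables per event. For depot clients, the worst-case threshold is one half of a variable per event. The lower bounds use one commodity, three seaports, no binding capacities and costs in $\{0,1\}$.

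These bounds concern exact attainment of the Lagrangian bound. They do not measure the gap left by a smaller model, and they do not limit methods that generate cuts for a given cost vector. It would be useful to know how many auxiliary variables are needed to come within a fixed percentage of the bound. It also remains open whether, for depot clients and polynomial size, the factor $\log\log m$ between our lower and upper bounds in terms of $m$ can be removed.
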